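\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[letterpaper, margin=1.0in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode,float}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\title{Approximating Rank Percentile with Partitioning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract} \noindent
Given an $n$-vertex graph with positive vertex values and a special connected subset, Boardman's rank percentile problems ask for a partition of the other vertices into connected subsets that minimizes or maximizes the relative rank of the special subset. Both problems are known to be NP-hard. We determine how well they can be approximated in polynomial time, assuming $\mathrm{P}\neq\mathrm{NP}$. For minimization we give an $O(\sqrt n)$-approximation and show that the exponent $1/2$ is optimal. More precisely, the ratio is $O(\sqrt{n/r})$ when the special subset has rank $r$ in an optimal partition, and it is constant on planar graphs. For maximization, with values written in binary, the best possible ratio is exactly $2$, on general and on planar graphs. It is exactly $10/9$ when deleting the special subset leaves a connected graph.
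\end{abstract}

\section{Introduction}

A region or an industry is often described as lying in the top few percent of its kind. Such a description depends on how the competitors are grouped. Merging large competitors improves the standing of the item under discussion, and so does splitting small ones, although no measurement changes.

Boardman \cite{boardman} models this freedom by a graph whose connected subsets are the admissible groups. One special subset is held fixed, and its rank, or its rank percentile, is minimized or maximized over all partitions of the rest. The main result of \cite{boardman} classifies these four problems: {\sc Rank Minimization} is polynomial-time solvable and the other three are NP-hard. This leaves a quantitative question: how close to the extreme percentiles can an efficient algorithm come?

We answer this question for both percentile problems. For minimization, \cite[Theorem 2.6]{boardman} proves NP-hardness and gives no bound on approximability in general graphs. For maximization, \cite[Theorem 2.9]{boardman} excludes ratios below $10/9$, and \cite[Lemma 2.10]{boardman} obtains ratio $2$ from exact solutions to the NP-hard problem {\sc Rank Maximization}. Table \ref{tab:results} lists our bounds. There $n$ is the number of vertices, $r$ is the rank of the special subset in an optimal partition, and $\delta$ is the largest edge density of a minor (Definition \ref{def:basic}). All of the algorithms are deterministic.

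\begin{table}[H]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
\textbf{Percentile problem} & \textbf{Hardness in \cite{boardman}} & \textbf{Hardness here} & \textbf{Ratio here} \\ \hline
Minimization & NP-hard & $(n/r)^{1/2-\epsilon}$, $\delta^{1-\epsilon}$ & $O(\min\{\sqrt{n/r},\delta\})$ \\ \hline
\quad planar case & -- & NP-hard & $O(1)$ \\ \hline
Maximization & $10/9-\epsilon$ & $2-\epsilon$ & $2$ \\ \hline
\quad planar case & -- & $2-\epsilon$ & $2$ \\ \hline
\quad connected case & $10/9-\epsilon$ & $10/9-\epsilon$ & $10/9$ \\ \hline
\end{tabular}
\caption{Polynomial-time approximability, with values written in binary. The lower bounds assume $\mathrm{P}\neq\mathrm{NP}$. In the connected case, the graph is connected after the special subset is deleted.}
\label{tab:results}
\end{table}

Section \ref{sec:general} states the problems and proves the bounds for arbitrary graphs, first for minimization and then for maximization. The latter proofs also apply to {\sc Rank Maximization} (Corollary \ref{cor:rank}). Section \ref{sec:special} treats planar graphs, whose study is proposed in \cite[Section 6]{boardman}, and the connected case. Section \ref{sec:future} lists open questions.

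Both problems have relatives in graph optimization. Minimization rewards vertices that are not needed to connect the others, as does the vertex-weighted maximum leaf spanning tree problem. Jansen \cite{jansen} proved $n^{1/2-\epsilon}$ hardness for that problem, and our reduction from independent set is in the same spirit. Maximization is related to packing disjoint connected sets of prescribed minimum weight, for which the balanced crown decomposition of Casel et al.\ \cite{casel} yields ratio $3$. Chen et al.\ \cite{chen} study packings with compactness constraints and a coverage objective. A guarantee for packing does not by itself settle the percentile problem, in which a tie counts one half: the reduction in \cite{boardman} loses a further factor of $2$. We therefore prove a decomposition of Tutte--Berge type that also accounts for ties. Its proof is modeled on Edmonds' blossom algorithm \cite{edmonds}. It uses the divide-or-cut principle and fractional assignments of \cite{casel}, the next-fit rule for bin covering \cite{assmann}, and rounding along a forest as in \cite{lst}.

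\section{The General Case of the Problem} \label{sec:general}

An instance consists of a simple graph $G=(V,E)$ with $n$ vertices, a positive rational value $\mu(v)$ for each vertex, and a connected subset $S^*\subseteq V$. Values are written in binary and extended additively to subsets. We put
\[
\theta=\mu(S^*), \qquad X=G\setminus S^*.
\]
A connected subset of $X$, or a single vertex, is \textit{large}, \textit{medium} or \textit{small} according as its value is greater than, equal to or less than $\theta$. A partition of $V$ is \textit{valid} if it consists of $S^*$ and connected subsets of $X$. If it has $l$ large, $m$ medium and $s$ small subsets, then the \textit{rank} of $S^*$ is $1+l+m$ and its \textit{percentile} is
\[
\frac{l+m/2+1/2}{l+m+s+1}.
\]
{\sc Rank Percentile Minimization} and {\sc Rank Percentile Maximization} optimize the percentile over valid partitions, and {\sc Rank Maximization} maximizes the rank. We write $p^*$ for the optimal percentile. If $S^*=\emptyset$, then all subsets are large and these problems are trivial, so we assume $\theta>0$.

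We begin with minimization, for which we need the following notions.

\begin{definition} \label{def:basic}
A terminal is a medium or large vertex. For a set $R$ of small vertices, $\kappa(R)$ is the number of components of $X\setminus R$ that contain a terminal, and $R$ is free if $\kappa(R)=\kappa(\emptyset)$. We write $\delta$ for the least number $\delta\geq1$ such that every simple minor of $X$ has at most $\delta$ times as many edges as vertices.
\end{definition}

The function $\kappa$ is nondecreasing under inclusion. On certain instances the free sets determine the optimum.

\begin{lemma} \label{lem:formula}
Let $X$ consist of $t$ disjoint copies of a connected graph that has a large vertex, no medium vertex, and no two adjacent small vertices. Suppose that the largest free set in one copy has size $\alpha\geq1$. Then the minimum percentile is
\[
\frac{t+1/2}{t(\alpha+1)+1}.
\]
If $\alpha\geq2$, then $S^*$ has rank $t+1$ in every optimal partition.
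\end{lemma}

\begin{proof}
Each subset of $X$ in a valid partition is large or is a small singleton. Let $R$ be the set of these singletons, so that $s=|R|$ and $l\geq\kappa(R)\geq t$. Every component of $X\setminus R$ contains a terminal. If $\kappa(R)>t$, then, since $R$ is independent, some vertex of $R$ is adjacent to two of these components. Removing it from $R$ lowers $\kappa(R)$. Repeating this until the set is free shows that $s\leq t\alpha+l-t$. The percentile is therefore at least
\[
\frac{l+1/2}{2l+1+t(\alpha-1)}.
\]
This expression is nondecreasing in $l$, and strictly increasing if $\alpha\geq2$. Its value at $l=t$ is attained by making singletons of a largest free set and keeping the rest of each copy together.
\end{proof}

\begin{theorem} \label{thm:minhard}
Fix $\epsilon>0$ and a rational $\gamma\in[0,1)$, and let $r$ denote the rank of $S^*$ in an optimal partition. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm for {\sc Rank Percentile Minimization} has ratio $O((n/r)^{1/2-\epsilon})$ or $O(\delta^{1-\epsilon})$, even on instances with $r=\Theta(n^\gamma)$. In particular, none has ratio $O(n^{1/2-\epsilon})$.
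\end{theorem}

\begin{proof}
We may assume $\epsilon<1/2$. For every $\eta>0$, it is NP-hard to estimate the independence number $\alpha$ of an $N$-vertex graph $Y$ within a factor $N^{1-\eta}$ \cite{hastad,zuckerman}. We may assume $\alpha\geq2$.

Let $S^*$ be one vertex of value $2$. Build a gadget with a vertex of value $1$ for each vertex of $Y$, and a root of value $3$ adjacent to all of them. For each pair $\{u,v\}$ of vertices of $Y$, add a vertex of value $3$. Join it to $u$ and $v$ if $uv$ is an edge of $Y$, and to the root otherwise. The gadget has $n_0=1+N+\binom N2\leq N^2$ vertices, and its free sets are exactly the independent sets of $Y$.

Let $X$ consist of $t=\lceil n_0^{\gamma/(1-\gamma)}\rceil$ copies of the gadget. Lemma \ref{lem:formula} gives $r=t+1=\Theta(n^\gamma)$ and
\[
\frac1{\alpha+1}\leq p^*\leq\frac{3}{2(\alpha+1)}.
\]
Moreover $n/r\leq N^2$. The gadget has a vertex cover of size $N+1$, and so each of its minors has one of at most that size, which gives $\delta\leq N+1$. An algorithm with either ratio would thus estimate $\alpha$ within a factor $O(N^{1-\epsilon})$.
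\end{proof}

The matching algorithm rests on a simple counting fact. A \textit{cut vertex} is a vertex whose deletion separates two of its neighbors.

\begin{lemma} \label{lem:cut}
Let $A$ be a set of cut vertices of a graph $J$, and suppose that $J\setminus A$ has at most $c$ components. Then all but at most $5c$ vertices of $A$ have degree exactly $2$ in $J$.
\end{lemma}

\begin{proof}
Contract each component of $J\setminus A$ to a \textit{marked} vertex. The vertices of $A$ remain cut vertices. Let $F$ consist of a spanning tree of each component of the contracted graph. Every vertex of $A$ has degree at least $2$ in $F$. Hence $F$ has at most $c$ leaves, and so at most $c$ vertices of degree at least $3$. Call a vertex \textit{key} if it is marked or has degree at least $3$ in $F$. There are at most $2c$ key vertices. All other vertices have degree $2$ in the forest $F$, so the degrees of the key vertices sum to at most $4c$. Thus at most $5c$ vertices of $A$ are key or are adjacent in $F$ to a key vertex.

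Let $v$ be any other vertex of $A$, and suppose that the contracted graph has an edge $vx$ outside $F$. The path in $F$ from $v$ to $x$ has as its second vertex some $u\neq x$ that is not key. Deleting $u$ splits its tree into two pieces, and $vx$ joins them. This is impossible, since $u\in A$ is a cut vertex. So $v$ has exactly two neighbors, both unmarked, and it has degree $2$ in $J$.
\end{proof}

\begin{theorem} \label{thm:minalg}
{\sc Rank Percentile Minimization} has a polynomial-time algorithm with the following guarantee. If an optimal partition has $q$ subsets, including $S^*$, and gives $S^*$ rank $r$, then the approximation ratio is
\[
O\!\left(\min\left\{\frac nq,\ \sqrt{\frac nr},\ \delta\right\}\right).
\]
The algorithm does not need to know $q$, $r$ or $\delta$.
\end{theorem}

\begin{proof}
The idea is to extract many disjoint free sets greedily. If all of them have few vertices, then Lemma \ref{lem:cut} forces many singletons of the optimum to have degree $2$, and those can be handled by a minimum spanning forest.

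For a set $R$ of small vertices, let $P(R)$ be the valid partition consisting of $S^*$, the components of $X\setminus R$ that contain terminals, and all other vertices as singletons.

Let $Q$ be a nonempty connected set of small vertices with at most two edges leaving it. If exactly two edges leave, let $\Pi(Q)$ be the vertex set of a shortest path inside $Q$ between their ends in $Q$. Otherwise let $\Pi(Q)=\emptyset$. Call $Q$ \textit{reducible} if $Q\neq\Pi(Q)$. Reducible sets can be found by deleting at most two edges in all possible ways. A graph $X_0$ without reducible sets has the following property.
\begin{itemize}
\item[($*$)] Every nonempty connected set of small vertices has at least three leaving edges, unless it induces a path all of whose vertices have degree $2$ in $X_0$.
\end{itemize}
The small vertices of degree $2$ in such a graph induce disjoint paths, which we call \textit{threads}. The other vertices are \textit{nodes}. Let $\Gamma$ be the multigraph on the nodes in which each thread becomes an edge, possibly a loop, whose length is its number of vertices. Edges of $X_0$ between nodes are kept with length $0$.

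\begin{algorithm}[H]
\caption{Given an instance of {\sc Rank Percentile Minimization}, compute a valid partition of approximately minimum percentile}
\begin{algorithmic}
\State $X_0\gets X$ and $R_0\gets\emptyset$
\While{$X_0$ has a reducible set $Q$}
\State Delete $Q\setminus\Pi(Q)$ from $X_0$ and add it to $R_0$
\EndWhile
\For{$1\leq i\leq20n$}
\State $R_i\gets$ a maximal set of small vertices outside $R_0\cup\dots\cup R_{i-1}$ with $\kappa(R_0\cup R_i)=\kappa(R_0)$
\EndFor
\For{each $g$ such that $\Gamma$ has a spanning forest with $g$ components}
\State $W_g\gets$ the union of the threads outside a shortest such forest
\EndFor
\State \Return the best $P(R)$ among the \textit{candidates} $R=R_0\cup R_i$ and $R=R_0\cup W_g$
\end{algorithmic}
\end{algorithm}

The sets $R_i$ are maximal under inclusion and are found greedily, and the forests are found by Kruskal's algorithm. The running time is therefore polynomial.

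\textit{Normalizing the optimum.} In an optimal partition, every subset of $X$ without a terminal is a singleton, since otherwise splitting it would lower the percentile. Let $A$ be the set of these singletons. There are $d=r-1$ other subsets of $X$, which we call \textit{terminal subsets}. Thus
\begin{equation} \label{eq:lower}
q=r+|A| \qquad\text{and}\qquad p^*\geq\frac{r}{2q}.
\end{equation}
If $d=0$, the algorithm returns all singletons, which is optimal. Assume $d\geq1$.

We may also assume $R_0\subseteq A$. To see this, consider the reductions in order, and let $Q$ be the current reducible set. If $S\setminus Q$ is connected for every terminal subset $S$, turn all of $Q$ into singletons. Otherwise some terminal subset $S$ uses two leaving edges and a path inside $Q$ between them. No other terminal subset then meets $Q$. Replace $S\cap Q$ by $\Pi(Q)$ and turn the rest of $Q$ into singletons. Neither change alters $d$, lowers $|A|$ or raises the numerator, since a medium terminal subset is a single terminal and is untouched. By optimality, the new partition is optimal with the same $q$ and $r$.

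Let $K_2$ be the number of vertices of $A\setminus R_0$ that have degree $2$ in $X_0$, and let $K_3$ be the number of the others. Let $z$ be the largest size of a candidate $R$ with $\kappa(R)\leq d$. Since $\kappa(R_0)\leq\kappa(A)\leq d$, we have $|R_i|\leq z$ for every $i$.

\textit{Vertices of degree two.} We claim that
\begin{equation} \label{eq:two}
|R_0|+K_2\leq3z.
\end{equation}
Let $E_A$ consist of the edges of $\Gamma$ that are threads meeting $A$ or that have an end in $A$. Their total length is at least $K_2$. The nodes outside $A$ lie in at most $d$ components of $\Gamma\setminus E_A$, because the terminal subsets are connected. Identify all these nodes and keep only the edges of $E_A$. In the resulting multigraph $\Gamma'$, every cut has at least three edges. Indeed, a connected set of nodes in $A$, together with the threads joining them, has at least three leaving edges by ($*$).

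Every $6$-edge-connected multigraph has three edge-disjoint spanning trees \cite{nash,tutte}. Doubling the edges of $\Gamma'$, as in \cite{jaeger}, we get three spanning trees of $\Gamma'$ with no edge common to all three. One of them omits edges of total length at least $K_2/3$. Deleting these omitted edges from $\Gamma$ leaves at most $d$ components, since the tree joins every node in $A$ to a node outside $A$. As $\Gamma$ has at least $d$ nodes, $W_d$ is defined and $|W_d|\geq K_2/3$. Also $\kappa(R_0\cup W_d)\leq d$, which proves \eqref{eq:two}.

\textit{The other vertices.} Put $M=\lceil\min\{20n/q,\,12\delta\}\rceil$ and $B=R_1\cup\dots\cup R_M$. We claim that
\begin{equation} \label{eq:three}
K_3\leq11|B|+10d+q/2.
\end{equation}
Let $A'=A\setminus(R_0\cup B)$. By the maximality of $R_i$, every vertex of $A'$ is a cut vertex of $J_i=X_0\setminus R_i$ for each $1\leq i\leq M$. Fix a rooted spanning tree of each terminal subset.

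Suppose first that $M\geq20n/q$, so in particular $M\geq20$. Each component of $J_i\setminus A'$ contains a root, a child of a vertex of $R_i$, or a vertex of $A\cap B$. The sets $R_i$ are disjoint, so the numbers $c_i$ of these components satisfy
\[
\sum_{i=1}^M c_i\leq M(d+|B|)+n.
\]
A vertex of degree $k\neq2$ in $X_0$ has degree $2$ in $J_i$ only if it has exactly $k-2\geq1$ neighbors in $R_i$. This happens for at most $k/(k-2)\leq3$ indices $i$. At least $K_3-|B|$ vertices of $A'$ have degree other than $2$ in $X_0$, so Lemma \ref{lem:cut} gives $(M-3)(K_3-|B|)\leq5\sum_i c_i$. Hence $K_3\leq|B|+10(d+|B|+n/M)$, which implies \eqref{eq:three}.

Suppose instead that $M\geq12\delta$. In the rooted trees, delete the edge from each vertex of $B$ to its parent. Call the resulting pieces, and the single vertices of $A\cap B$, \textit{cells}. The cells partition the vertices of $X_0\setminus A'$. There are at most $d+|B|$ of them, and each contains at most one vertex of $B$. Contracting them gives a minor of $X$ with at most $q+|B|$ vertices. So there are at most $\delta(q+|B|)$ adjacent pairs consisting of a cell and a vertex of $A'$. Consequently, for some $1\leq i\leq M$, the set $L$ of vertices of $A'$ adjacent to a cell meeting $R_i$ satisfies
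\[
|L|\leq\frac{\delta(q+|B|)}M\leq\frac{q+|B|}{12}.
\]
Delete from $X_0$ all cells meeting this $R_i$, obtaining an induced subgraph $J$ of $J_i$. Each vertex of $A'\setminus L$ keeps all its neighbors from $X_0$, and so it is a cut vertex of $J$. Deleting $A'\setminus L$ from $J$ leaves at most $d+|B|+|L|$ components. Lemma \ref{lem:cut} gives
\[
K_3\leq|B|+|L|+5(d+|B|+|L|)\leq7|B|+5d+q/2,
\]
which again implies \eqref{eq:three}.

\textit{The ratio.} We have $q=r+|R_0|+K_2+K_3$ and $|B|\leq Mz$. Hence \eqref{eq:two} and \eqref{eq:three} yield $q\leq22r+28Mz$, so $q\leq44r$ or $q\leq56Mz$. The percentile under $P(R)$ is at most $(\kappa(R)+1/2)/(|R|+1)$. The algorithm therefore achieves percentile at most $\min\{1,r/(z+1)\}$. By \eqref{eq:lower}, its ratio is at most
\[
\min\left\{\frac{2q}r,\frac{2q}{z+1}\right\}\leq112M=O\!\left(\min\left\{\frac nq,\delta\right\}\right).
\]
The geometric mean of the bounds $2q/r$ and $O(n/q)$ is $O(\sqrt{n/r})$.
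\end{proof}

We turn to maximization. The reduction in \cite{boardman} uses one instance of {\sc Partition}. Using many copies, and padding with small components, widens the gap.

\begin{theorem} \label{thm:maxhard}
Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm for {\sc Rank Percentile Maximization} has ratio $2-\epsilon$ for a fixed $\epsilon>0$, even when $G$ is planar.
\end{theorem}

\begin{proof}
Take an instance of {\sc Partition}, consisting of positive integers $a_1,\dots,a_N\leq T$ with sum $2T$, where $T$ is an integer. Let $S^*$ be an isolated vertex of value $\theta=T+1/2$. The gadget is $K_{2,N}$, with value $1$ on the two hubs and values $a_1,\dots,a_N$ on the other side. A connected subset of the gadget that is not small contains a hub and has value at least $T+1$. The total value is $2T+2$. Thus the gadget splits into two large subsets if the instance has a solution, and otherwise it has no two disjoint subsets that are medium or large.

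Let $X$ consist of $t$ gadgets and $t^2$ isolated vertices of value $1$. In the two cases we have, respectively,
\[
p^*\geq\frac{2t+1/2}{t^2+2t+1} \qquad\text{and}\qquad p^*\leq\frac{t+1/2}{t^2+t+1}.
\]
The quotient of these bounds exceeds $2-\epsilon$ for a sufficiently large constant $t$.
\end{proof}

The matching algorithm contracts certain vertex sets, which play the role of Edmonds' blossoms. In any graph with positive vertex weights $w$, call a set \textit{large} if it is connected and has weight greater than $\theta$, and \textit{light} if it has weight at most $\theta$. A \textit{packing} is a family of disjoint large sets.

\begin{definition}
Let $j\geq0$ be an integer. A connected set $D$ is $j$-flexible if, for all weights $w'\geq w$ with $w'(D)>(2j+1)\theta$, it contains a packing of size $j+1$ with respect to $w'$. If also $w(D)>2j\theta$, then shrinking $D$ with credit $j$ means contracting it to one vertex of weight $w(D)-2j\theta$.
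\end{definition}

Every connected set is $0$-flexible. We need two more sources of flexible sets. Part (a) below is the divide-or-cut principle of \cite{casel}; we include a proof in the form we use.

\begin{lemma} \label{lem:flexible}
Let $D$ be a connected set.
\begin{enumerate}
\item[(a)] If $D\setminus\{v\}$ has a large component for every $v\in D$, then $D$ is $1$-flexible.
\item[(b)] If $D$ is partitioned into light connected sets arranged in a cycle, each adjacent to the next, and $w(D)>2j\theta$, then $D$ is $j$-flexible.
\end{enumerate}
In both cases the packing can be found from $w'$ in polynomial time.
\end{lemma}

\begin{proof}
(a) We work with weights $w'\geq w$ such that $w'(D)>3\theta$; the hypothesis persists. Maintain a partition $D=A\sqcup B$ in which $B$ is large and $A$ is light and either connected or empty. Start with $B=D$. Choose $v\in B$ adjacent to $A$, or any $v$ if $A=\emptyset$.

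If $B\setminus\{v\}$ has a large component $B'$, then $D\setminus B'$ is connected. If it is large, we are done. Otherwise we continue with the smaller set $B'$ in place of $B$.

If all components of $B\setminus\{v\}$ are light, then the large component of $D\setminus\{v\}$ consists of $A$ and the components of $B\setminus\{v\}$ adjacent to $A$. Add these to $A$ one at a time until its weight exceeds $\theta$. Its weight is then at most $2\theta$. Its complement is connected through $v$ and has weight greater than $\theta$.

(b) Consider a sequence of disjoint light connected sets, each adjacent to the next, of total weight greater than $(2i-1)\theta$. It contains a packing of size $i$: repeatedly remove the shortest large initial segment, which has weight at most $2\theta$. If all sets of the cycle are light under $w'$, apply this with $i=j+1$. Otherwise one of them is large under $w'$. The rest form a sequence of $w$-weight greater than $(2j-1)\theta$, which provides $j$ more large sets.
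\end{proof}

\begin{lemma} \label{lem:lift}
Suppose that $D$ is shrunk with credit $j$ to a vertex $u$. Then a packing of size $k$ in the new graph gives a packing of size $k+j$ in the old graph. If $j=0$ and the packing avoids $u$, it is unchanged. Outside $D$, no new vertex is used.
\end{lemma}

\begin{proof}
Suppose that a member $S$ of the packing contains $u$. For each component of $S\setminus\{u\}$, add its weight to one adjacent vertex of $D$. This gives $w'(D)=w(S)+2j\theta>(2j+1)\theta$, and hence $j+1$ disjoint sets in $D$ that are large under $w'$. Attach each component to the set, if any, that received its weight. The resulting $j+1$ large sets replace $S$.

If no member contains $u$, add $(2j+1)\theta$ to the weight of one vertex of $D$. At least $j$ of the resulting $j+1$ sets avoid this vertex, and we add $j$ such sets to the packing.
\end{proof}

We can now prove the decomposition. When every vertex has value $\theta$, it reduces to the Tutte--Berge formula for maximum matchings. The second packing in (iii) is what will let us handle medium subsets.

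\begin{lemma} \label{lem:decomp}
In polynomial time one can partition the vertices of $X$ into sets $H,D_0,D_1,\dots,D_t$, where $H$ and $D_0$ may be empty, and find integers $k_0,\dots,k_t\geq0$, so that the following hold with $k=|H|+\sum_i k_i$.
\begin{enumerate}
\item[(i)] No edge joins two different sets $D_i$, and $D_1,\dots,D_t$ are connected.
\item[(ii)] $\mu(D_0)\leq2k_0\theta$, and $\mu(D_i)\leq(2k_i+1)\theta$ for $i\geq1$.
\item[(iii)] $X$ has a packing of size $k$. It also has a packing of size $k-|H|$ that avoids every $D_i$ with $i\geq1$ and $k_i=0$. Both are found by the algorithm.
\end{enumerate}
\end{lemma}

\begin{proof}
We work in phases, starting from the empty packing. A phase receives a packing of size $k$ and returns either a packing of size $k+1$ or the decomposition. There are at most $n$ phases.

\textit{The state of a phase.} We maintain a graph with weights $w$, obtained from $(X,\mu)$ by shrinking sets. Its vertices are divided into \textit{blocks}, which are untouched members of the given packing; \textit{heads}, which are single vertices of $X$; and \textit{items}, which are single light vertices. Only items may result from shrinking. The credit of an item is the total credit of the shrinkings that formed it. Thus an item $u$ of credit $j$ represents a connected subset of $X$ of value $w(u)+2j\theta$.

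Blocks and heads are called \textit{bins}. A \textit{supply} for a set $Z$ of bins assigns an amount $x(u,b)\geq0$ to each item $u$ and adjacent bin $b\in Z$, so that
\[
\sum_b x(u,b)\leq w(u)\ \text{ for each item } u,
\qquad
w(b)+\sum_u x(u,b)>2\theta\ \text{ for each } b\in Z.
\]
Linear programming finds a supply if one exists. We maintain two invariants: the number of bins plus the total credit is $k$, and the set of heads has a supply.

At the start, all members of the packing are blocks, there are no heads, and all remaining vertices are items. (If a remaining vertex is large, we add it to the packing and end the phase.) If we ever find a packing in the current graph with one more member than there are bins, then Lemma \ref{lem:lift}, applied to the shrinkings in reverse order, gives a packing of size $k+1$ in $X$. We call this \textit{augmenting}.

By shifting amounts alternately around cycles, we may assume that the pairs with $x(u,b)>0$ form a forest on the items and bins. We use two facts about this forest.
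\begin{enumerate}
\item[(F1)] Root each tree anywhere, and join each bin with its child items. The resulting sets form a packing, because a bin loses only the amount sent by its parent, which is at most $\theta$. An item that is a root is not used.
\item[(F2)] Let $D$ consist of $j\geq1$ bins of $Z$ and all their neighbors in the forest. Then $w(D)-2j\theta$ exceeds the total amount that the items of $D$ send to bins outside $D$. This follows by summing the defining inequalities.
\end{enumerate}
We apply the following two steps for as long as possible.

\textit{Step 1: two items $u,u'$ are adjacent.} If $\{u,u'\}$ is light, shrink it with credit $0$; the supply carries over. Otherwise $\{u,u'\}$ is large, and we take a supply forest for the heads. If $u$ and $u'$ lie in different trees, make both of them roots. Then the sets from (F1), the blocks and $\{u,u'\}$ let us augment.

Otherwise the forest has a path $u=u_0,h_1,u_1,\dots,h_j,u_j=u'$. Let $B_i$ consist of $h_i$ and its forest neighbors other than $u_{i-1}$ and $u_i$. Suppose that some $B_i$ is large. Delete the two path edges at $h_i$, and root the three resulting trees at $u$, $h_i$ and $u'$. The head $h_i$ receives the large set $B_i$, and every other head receives a large set as in (F1). Neither $u$ nor $u'$ is used, so again we augment.

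In the remaining case, $u_0,B_1,u_1,\dots,B_j,u_j$ is a cycle of $2j+1$ disjoint light connected sets. By (F2), their union $D$ satisfies $2j\theta<w(D)\leq(2j+1)\theta$. By Lemma \ref{lem:flexible}(b), we may shrink $D$ with credit $j$ to an item. This removes $j$ heads. By (F2), the new item can send to the other heads everything that the items of $D$ sent them, so both invariants hold.

\textit{Step 2: the heads together with some block $S$ have a supply.} Take a forest for this supply, and let $D$ consist of $S$ and its forest neighbors.

Suppose that for some $v\in D$ all components of $D\setminus\{v\}$ are light. Since $S$ is large, $v\in S$, and so $v$ is a vertex of $X$. Replace the block $S$ by the head $v$, and shrink each of these components with credit $0$ to an item. Each new item is adjacent to $v$. Let it send to the old heads what its constituents sent them, and send the rest of its weight to $v$. By (F2), this is a supply for all heads.

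If there is no such $v$, then $D$ is $1$-flexible by Lemma \ref{lem:flexible}(a). If $w(D)\leq3\theta$, shrink $D$ with credit $1$ to an item; by (F2) both invariants hold. If $w(D)>3\theta$, then $D$ contains two disjoint large sets. Making $S$ a root in (F1) gives every head a large set disjoint from $D$, and we augment.

A step that does not augment lowers the number of blocks or the number of vertices, and raises neither. A phase therefore has at most $2n$ steps. Every weight is a sum of input values minus a multiple of $2\theta$, so each step takes polynomial time.

\textit{The end of the last phase.} Suppose that neither step applies. For a set $Z$ of bins, let $I(Z)$ be the set of items adjacent to no bin outside $Z$, and let
\[
f(Z)=w(Z)+w(I(Z))-2\theta|Z|,
\]
where $w(Z)$ is the total weight of the bins in $Z$. Choose an inclusion-minimal maximizer $Z$ of $f$. This is a maximum-weight closure problem, which is solved by a minimum cut \cite{picard}.

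We claim that $Z$ contains no block. For each nonempty $Y\subseteq Z$ we have $f(Z)>f(Z\setminus Y)$. That is, the bins of $Y$ and their neighbors in $I(Z)$ have total weight greater than $2\theta|Y|$. By the max-flow min-cut theorem, $Z$ has a supply that uses only $I(Z)$. The heads outside $Z$ also have a supply, and it uses no item of $I(Z)$, since no such item is adjacent to them. The two supplies combine to a supply for $Z$ and all heads. If $Z$ contained a block, Step 2 would apply.

Set $H=Z$. Let $D_1,\dots,D_t$ be the subsets of $X$ represented by the items of $I(Z)$, and let $k_1,\dots,k_t$ be their credits. Let $D_0$ be the rest of $X\setminus H$. Let $k_0$ be the number of bins outside $Z$ plus the credit of the items outside $I(Z)$. The first invariant gives $k=|H|+\sum_i k_i$.

No two items are adjacent, so (i) holds. Items are light, so (ii) holds for $i\geq1$. Since $f(Z)$ is at least the value of $f$ on the set of all bins, the bins outside $Z$ and the items outside $I(Z)$ have total weight at most $2\theta$ times the number of those bins. Adding $2\theta$ for each unit of credit gives (ii) for $D_0$.

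The first packing in (iii) is the one with which the phase began. For the second, take the blocks and the sets that (F1) gives to the heads outside $Z$. These avoid $I(Z)$. Undoing the shrinkings by Lemma \ref{lem:lift} gives $k-|H|$ sets, and it places none of them in an unused item of credit $0$.
\end{proof}

Every connected subset of $X$ meets $H$ or lies in a single $D_i$. By (ii), $D_i$ contains at most $2k_i$ disjoint large sets. Hence
\begin{equation} \label{eq:packing}
\text{every packing in $X$ has at most $2k$ members.}
\end{equation}

\begin{theorem} \label{thm:maxalg}
{\sc Rank Percentile Maximization} has a polynomial-time $2$-approximation algorithm.
\end{theorem}

\begin{proof}
Define the \textit{score} of a family of disjoint connected subsets of $X$ to be $l+m/2$, where $l$ members are large and $m$ are medium. Apply Lemma \ref{lem:decomp}, and let $m_0$ be the number of medium sets $D_i$ with $i\geq1$ and $k_i=0$. The first packing has score $k$. The second, together with these medium sets, has score $k-|H|+m_0/2$.

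Let $\sigma^*$ be the score of an optimal partition. Its subsets that meet $H$ contribute at most $|H|$, and those inside $D_0$ contribute at most $2k_0$. Consider $D_i$ with $i\geq1$ and $k_i\geq1$. If it contains a large subset of the partition, then by (ii) it contains at most $2k_i$ medium or large ones. If not, it contributes at most $(2k_i+1)/2\leq2k_i$. Finally, the sets $D_i$ with $i\geq1$ and $k_i=0$ contribute at most $m_0/2$ in total. Therefore
\[
\sigma^*\leq|H|+2(k-|H|)+\frac{m_0}2=k+\left(k-|H|+\frac{m_0}2\right),
\]
and one of our two families has score at least $\sigma^*/2$.

Extend this family to a valid partition. To do so, repeatedly add an uncovered vertex to an adjacent member, and then make each untouched component of $X$ a subset. The result has score $\sigma\geq\sigma^*/2$ and at most $2\sigma$ medium or large subsets. Its small subsets are exactly the small components of $X$; let $s_0$ be their number. The optimal partition has at least $s_0$ small subsets and at least $\sigma^*$ medium or large ones. The function $y\mapsto(y+1/2)/(2y+s_0+1)$ is nondecreasing, so our percentile is at least
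\[
\frac{\sigma+1/2}{2\sigma+s_0+1}\geq\frac{\sigma^*/2+1/2}{\sigma^*+s_0+1}\geq\frac12\cdot\frac{\sigma^*+1/2}{\sigma^*+s_0+1}\geq\frac{p^*}2. \qedhere
\]
\end{proof}

For completeness, we record what these arguments give for the remaining NP-hard problem of the four, for which \cite[Theorem 2.8]{boardman} excludes ratios below $3/2$.

\begin{corollary} \label{cor:rank}
{\sc Rank Maximization} has a polynomial-time $2$-approximation algorithm, and no smaller constant ratio is possible unless $\mathrm{P}=\mathrm{NP}$.
\end{corollary}

\begin{proof}
Scale the values to even integers and use Lemma \ref{lem:decomp} and \eqref{eq:packing} with $\theta-1$ in place of $\theta$. The first packing extends to a partition of rank at least $k+1$, and the optimum is at most $2k+1$. In the instances of Theorem \ref{thm:maxhard}, the maximum rank is $2t+1$ in one case and at most $t+1$ in the other.
\end{proof}

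\section{Algorithms for Special Cases} \label{sec:special}

\subsection{Planar Case}

When the vertices are regions of a map and edges record common borders, $G$ is planar. This does not change the best ratio for maximization, which remains $2$ by Theorems \ref{thm:maxhard} and \ref{thm:maxalg}. For minimization it removes the polynomial barrier of Theorem \ref{thm:minhard}.

\begin{corollary}
The planar case of {\sc Rank Percentile Minimization} is NP-hard and has a polynomial-time constant-factor approximation algorithm. If $G\setminus S^*$ has no $K_h$ minor, where $h\geq2$, the same algorithm has ratio $O(h\sqrt{\log h})$.
\end{corollary}

\begin{proof}
Planar graphs have $\delta\leq3$, and graphs with no $K_h$ minor have $\delta=O(h\sqrt{\log h})$ \cite{kostochka,thomason}. The ratios follow from Theorem \ref{thm:minalg}.

It is NP-hard to compute the minimum size $\tau$ of a connected vertex cover of a connected planar graph $Y$ \cite{garey}. We may assume that $Y$ has at least two edges. Obtain $X$ by subdividing each edge of $Y$ once. Give the old vertices value $1$ and the new ones value $3$, and let $S^*$ be an isolated vertex of value $2$. A set of old vertices is free exactly when its complement in $Y$ is a connected vertex cover. A leaf of a spanning tree of $Y$ is free, so Lemma \ref{lem:formula} applies with $t=1$ and $\alpha=|V(Y)|-\tau\geq1$. Thus $p^*$ determines $\tau$.
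\end{proof}

\subsection{Connected Case}

In the \textit{connected} case, $G\setminus S^*$ is connected. This includes the complete graph case of \cite{boardman}. Minimization is still hard to approximate within $n^{1/2-\epsilon}$, since the proof of Theorem \ref{thm:minhard} uses a single gadget when $\gamma=0$. For maximization, Boardman's lower bound turns out to be exact.

\begin{theorem}
The connected case of {\sc Rank Percentile Maximization} has a polynomial-time $\frac{10}9$-approximation algorithm. No smaller constant ratio is possible unless $\mathrm{P}=\mathrm{NP}$.
\end{theorem}

\begin{proof}
The lower bound is \cite[Theorem 2.9]{boardman}, whose instances are complete graphs. It also follows from a single gadget of Theorem \ref{thm:maxhard}, for which $p^*$ is $5/6$ or $3/4$.

If $X$ has total value at most $\theta$, it is optimal to keep $X$ as one subset. Otherwise apply Lemma \ref{lem:decomp}. By \eqref{eq:packing}, $k\geq1$. Since $X$ is connected, the first packing extends to a partition of $X$ into $k$ large subsets, with percentile $(k+1/2)/(k+1)$.

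A valid partition with $l$ large subsets has percentile at most $(l+1/2)/(l+1)$. Indeed, this fraction is at least $1/2$, and each further subset adds at most $1/2$ to the numerator and $1$ to the denominator. By \eqref{eq:packing}, $l\leq2k$. The ratio is therefore at most
\[
\frac{2k+1/2}{2k+1}\cdot\frac{k+1}{k+1/2}=1+\frac{k}{(2k+1)^2}\leq\frac{10}9. \qedhere
\]
\end{proof}

\section{Future Work} \label{sec:future}

Our bounds for minimization determine the exponent of the best ratio but leave its lower-order factors open. We have not optimized the constant in Theorem \ref{thm:minalg}, and it is too large to be informative on geographic data. It would be useful to know whether the planar case has a polynomial-time approximation scheme.

The lower bound for planar maximization uses {\sc Partition} and therefore needs values written in binary. We do not know the best ratio on planar graphs when the values are polynomially bounded integers. Our results also do not cover the hierarchical category variant of \cite{boardman} with repeated items, in which the admissible subsets are not defined by connectivity.

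\end{document}
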